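# MAXIMIZING ENTROPY WITHOUT TRACKING IT: WEAK CONVERGENCE OF FUNCTION-SPACE ACTORS AT EVERY ENERGY UPDATE RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An implicit policy has no tractable log-density, so maximum-entropy (MaxEnt) methods can train it against an energy model fitted to its own samples. The usual rationale is that this model tracks the policy, which calls for fast updates, large capacity and many samples. We prove that tracking is unnecessary when the actor takes its gradient steps in function space and the score-matched energy is a residual added to the rescaled critic. We assume finitely many states, periodic actions and smooth critics.

The proofs rest on an exact balance between the true MaxEnt objective and the output weights of the energy network, which holds however the hidden layers are trained. For a fixed critic and suitably decreasing steps, the policy converges weakly to the Boltzmann policy, almost surely, at every ratio of the two learning rates. This requires a universal family of features that the hidden weights keep exploring. One sample per step and one noisy hidden neuron are enough. With frozen features, the averaged policy has Stein error $O(n^{-1/2})$ after $n$ steps. If the actor holds only finitely many actions, even one, the error of its time average still tends to zero. A counterexample shows that a parametric actor can be unstable at small ratios.

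## 1 INTRODUCTION

MaxEnt reinforcement learning (RL) improves a policy by ascending the critic plus the policy's entropy (Haarnoja et al., 2018). When the policy is an implicit generator, the entropy gradient has to be estimated. SNARL (Anonymous, 2026) fits an energy model to the actor's samples by score matching and differentiates that model in the actor update. Similar loops appear in particle variational inference and in diffusion distillation.

The difficulty is that the energy is fitted to a distribution that it is itself moving. SNARL reports a persistent tracking error and, with too few energy updates per actor update, a collapse of the policy's entropy. Distillation methods likewise update the auxiliary model several times per generator step (Yin et al., 2024). The analyses of learned-score flows that we know of first assume or establish that the score is accurate. Accuracy is a demanding requirement, because the model must represent every intermediate policy and refit it before it changes.

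We ask whether the loop works when the energy is not accurate. The answer is yes for a *function-space actor*, which moves every generated action along its own gradient. Such an actor can lose objective value only if the energy model accumulates more score-matching loss than one fixed competitor, the rescaled critic. Gradient descent controls this regret at every learning rate. Conversely, a lasting discrepancy from the Boltzmann policy would make the energy's output weights grow without bound, and the same calculation rules that out.

For finitely many states, periodic actions and an energy written as a residual to the critic, we obtain three results.

- **An exact balance law.** In continuous time, with output weights initialized at zero, the true policy-improvement objective never falls below its initial value. With an exact soft critic and on-policy states, the same holds for the MaxEnt return. Both statements cover every update ratio and every smooth network with a linear output layer (Theorem 1).
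- **Global convergence without tracking.** Against a fixed critic, single-sample stochastic training converges weakly to the Boltzmann policy at every ratio. The hidden weights must explore a universal family, but the network can have width one (Theorem 2).
- **Rates without a finite-particle floor.** With frozen features, the averaged policy has Stein error $O(n^{-1/2})$ (Theorem 3). If the same $N$ actions are reused throughout, the error of their time average vanishes for every fixed $N\ge1$, given a Gaussian initialization of the output weights (Theorem 4).

Our actor is a composition of small maps or a finite set of particles, whereas SNARL's actor is a fixed-size network. Proposition 5 shows that this difference matters.

## 2 Related work

**Learned Entropy Gradients.** Lim et al. (2020) use a learned denoiser for entropy gradients, including in soft actor–critic. SNARL uses the dual score matching of Guth et al. (2025) and adds an anchor that normalizes the energy for the critic. We study the feedback between the actor and the spatial part of the energy. Zhu et al. (2026) prove global convergence of Wasserstein policy gradient, in which the entropy gradient is not learned.

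**Flows Driven by Learned Scores.** Transporting samples along a learned residual score is an established method (di Langosco et al., 2021; Dong et al., 2023; Cheng et al., 2023). The guarantees of the latter two papers assume a bound on the approximation error along the trajectory. Boffi & Vanden-Eijnden (2023) bound the error of the transported density by the integrated score error. Ilin et al. (2025) relate entropy dissipation to the score-matching loss and keep that loss small by sufficient training. Our Lemma 1 is a form of this standard dissipation calculation. What is new is to cancel its error term against the learner's own dynamics and deduce convergence with no accuracy condition.

**Finite-Particle Methods.** For Stein variational gradient descent (Liu & Wang, 2016), Banerjee et al. (2025) obtain time-averaged Stein discrepancy of order $N^{-1/2}$. We borrow their idea of studying the joint density of all particles, and add the energy's weights to that density. Theorem 4 concerns a different algorithm and controls only its pooled iterates, but its bound tends to zero at fixed $N$.

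**Auxiliary Variables.** Adding a squared parameter norm to a Lyapunov function is classical in adaptive control (Parks, 1966), where persistent excitation plays the role of our exploration assumption. Related cancellations underlie deterministic thermostats (Hoover, 1985; Kusnezov et al., 1990) and accelerated information flows (Wang & Li, 2022). Controlling time averages through accumulated features appears in herding (Welling, 2009), self-repelling diffusions (Benaïm & Gauthier, 2017) and score-repellent Monte Carlo (Hu et al., 2026). We show that ordinary score-matching training already has this structure.

## 3 Preliminaries

The state space $\mathcal S$ is finite, and an action is a vector of $d$ angles in the flat torus $\mathbb T^d$. Rewards $r(s,a)$ and transition probabilities $P(s'\mid s,a)$ are smooth in $a$, and the discount is $\gamma<1$. A policy $\pi$ is the law of $a=f(s,z)$ for latent noise $z$. The operators $\nabla$ and $\Delta$ act on $a$. We write $\mathbb E_\pi$ for expectation over $s\sim\mu$ and $a\sim\pi(\cdot\mid s)$, where the replay distribution $\mu$ has full support.

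**Maximum Entropy Framework.** Let $J(\pi)$ be the expected discounted sum of reward plus $\tau$ times policy entropy. Let $V^\pi$ and $Q^\pi$ be the soft values and $d_\pi$ the unnormalized discounted state occupancy. For a smooth critic $Q$, define
$$U_Q=-Q/\tau,\qquad \pi_Q(\cdot\mid s)\propto e^{-U_Q(s,\cdot)},\qquad K(\pi)=\sum_s\mu(s)\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi_Q(\cdot\mid s)\big).$$
The policy-improvement objective $\mathbb E_\pi[Q-\tau\log\pi]$ is a constant minus $\tau K(\pi)$. We always start from a policy with $K_0=K(\pi_0)<\infty$.

**Stein Operator.** Put $\mathcal Lu=\Delta u-\langle\nabla U_Q,\nabla u\rangle$. By the Fredholm alternative on the torus, every smooth $g$ has a smooth $u_g$ with $\mathcal Lu_g=g-\mathbb E_{\pi_Q}[g\mid s]$. Hence, for every policy,
$$\mathbb E_\pi\mathcal Lu_g=\mathbb E_\pi g-\mathbb E_{\pi_Q}g. \tag{1}$$

**Score Matching.** We use the loss $\mathbb E_\pi[\frac12|\nabla U|^2-\Delta U]$ of Hyvärinen (2005). Up to constants, it is the zero-noise limit of denoising score matching. We write the energy as $U=U_Q+h$. Up to a term independent of $h$, the loss becomes
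$$\ell_\pi(h)=\mathbb E_\pi\big[\tfrac12|\nabla h|^2-\mathcal Lh\big]. \tag{2}$$
The actor ascends $Q+\tau U=\tau h$, so its direction is $\nabla h$.

**Energy Network.** The residual is $h=\langle w,\phi_\vartheta\rangle$. The output weights $w$ lie in $\mathbb R^m$, or in $\ell^2$ if $m=\infty$. The hidden weights $\vartheta$ lie in a compact metric space $\Theta$. The features $\phi_\vartheta(s,a)$ and their first three action derivatives are jointly continuous in norm. We write $\nabla\phi$ for the $m\times d$ Jacobian.

With $\lambda=\max\{1,\frac12\sup\|\nabla^2U_Q\|_{\rm op}\}$, define the seminorm
$$\|w\|_*^2=\sup_{\vartheta,s,a}\big(\lambda|\nabla h|^2+\|\nabla^2h\|_F^2\big).$$
Let $M$ be a common upper bound on $|\phi|$, $\|\nabla\phi\|_F$, $|\mathcal L\phi|$ and $\sup_{|w|\le1}\|w\|_*$.

## 4 Maximum entropy RL with a lagging energy

We first derive the balance law in continuous time. We then use it to prove convergence of a stochastic algorithm and to obtain rates. All proofs are in Appendix A.

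### 4.1 Balancing Entropy Against Output Weights

The function-space actor follows
$$\partial_tf_t(s,z)=\nabla h_t\big(s,f_t(s,z)\big). \tag{3}$$

**Lemma 1.** *Let $h_t$ be any path of residuals that is continuous in $C^2$. Along (3),*
$$K(\pi_T)+\frac12\int_0^T\mathbb E_{\pi_t}|\nabla h_t|^2\,dt=K_0+\int_0^T\ell_{\pi_t}(h_t)\,dt.$$

Since $\ell_\pi(0)=0$, the last integral is the regret of the energy model against the fixed energy $U_Q$. Now train the output weights by gradient flow:
$$\dot w_t=G\,\mathbb E_{\pi_t}\big[\mathcal L\phi_{\vartheta_t}-\nabla\phi_{\vartheta_t}\nabla h_t\big]. \tag{4}$$
The *update ratio* $G>0$ is the energy's learning rate divided by the actor's. It plays the role of SNARL's number of energy updates per actor update.

**Theorem 1 (Balance law).** *Let $G>0$ and let $\vartheta_t$ be any continuous path.*

*(a) Every solution of (3)–(4) satisfies*
$$K(\pi_T)+\frac{|w_T|^2}{2G}+\int_0^T\mathbb E_{\pi_t}|\nabla h_t|^2\,dt=K_0+\frac{|w_0|^2}{2G}. \tag{5}$$

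*(b) Suppose instead that (4) uses the current soft critic $Q^{\pi_t}$ and the state weights $d_{\pi_t}$. Then*
$$J(\pi_T)=J(\pi_0)+\frac{\tau}{2G}\big(|w_T|^2-|w_0|^2\big)+\tau\int_0^T\sum_sd_{\pi_t}(s)\,\mathbb E_{a\sim\pi_t(\cdot\mid s)}|\nabla h_t|^2\,dt.$$

Both identities involve the true entropy. If $w_0=0$, training cannot leave the policy worse than it started, however poor the fit. Equation (5) then also gives $|w_t|\le\sqrt{2GK_0}$. For small $G$, the energy therefore stays close to $U_Q$ even while the policy is far from $\pi_Q$.

### 4.2 Convergence at Every Update Ratio

Algorithm 1 replaces the expectation in (4) with one sample.

> **Algorithm 1** Single-sample actor–energy training
>
> 1: **Initialize** $f_0$, $\vartheta_0$ and $w_0=0$; choose steps $\eta_k$ and $\alpha_k=G\eta_k$
>
> 2: **for** $k=0,1,\dots$: set $h_k=\langle w_k,\phi_{\vartheta_k}\rangle$, and draw $s\sim\mu$ and a fresh action $a=f_k(s,z)$
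>
> 3: Set $w_{k+1}=w_k+\alpha_kg_k$, where $g_k=(\mathcal L\phi_{\vartheta_k}-\nabla\phi_{\vartheta_k}\nabla h_k)(s,a)$
>
> 4: At every state, set $f_{k+1}=(\mathrm{id}+\eta_k\nabla h_k)\circ f_k$
>
> 5: Choose $\vartheta_{k+1}$ by any rule that uses the past and fresh randomness

Let $\mathcal F_k$ be the history before the $k$th draw, and put $k_j=\min\{k:\sum_{i<k}\eta_i\ge j\}$. Convergence uses two assumptions.

**(U) Universality.** The coordinates of $\phi_\vartheta$, over all $\vartheta\in\Theta$, together with functions of $s$ alone, span a dense subspace of $C^2(\mathcal S\times\mathbb T^d)$.

**(E) Exploration.** For each nonempty open $O\subset\Theta$ and integer $L\ge1$, there is $p>0$ such that, for all large $j$,
$$\Pr\big(\vartheta_k\in O\text{ for }k_{j+1}\le k<k_{j+L+1}\ \big|\ \mathcal F_{k_j}\big)\ge p.$$

Assumption (E) is automatic for frozen features, where $\Theta$ is a point. It also holds when $\Theta$ is a torus and
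$$\vartheta_{k+1}=\vartheta_k+\eta_k\chi_k+\zeta\sqrt{\eta_k}\,\xi_k. \tag{6}$$
Here $\chi_k$ is any uniformly bounded update, such as a clipped stochastic gradient. The vector $\xi_k$ is fresh standard Gaussian noise, and $\zeta>0$ may be arbitrarily small.

Assumption (U) does not ask any single network to be expressive. It holds for the one-neuron model
$$\phi_\vartheta(s,a)=\exp\big\langle\sin\vartheta,\ (\mathbf 1_s,\cos a,\sin a)\big\rangle,\qquad\vartheta\in\mathbb T^{|\mathcal S|+2d}, \tag{7}$$
where $\mathbf 1_s$ is a one-hot vector and the trigonometric functions act coordinatewise.

**Theorem 2 (Convergence without tracking).** *Fix a smooth critic and any $G>0$. Let the steps be deterministic, positive and nonincreasing, with*
$$\alpha_0M^2\le\tfrac12,\qquad\kappa:=M^2\sum_k\alpha_k\eta_k\le\tfrac12. \tag{8}$$

*(a) For every hidden-layer rule, $\mathbb EK(\pi_k)+\frac12\le e^{2\kappa}(K_0+\frac12)$ for all $k$, and $\sup_kK(\pi_k)<\infty$ almost surely.*

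*(b) Suppose also that $\sum_k\eta_k=\infty$ and that (U) and (E) hold. Then, almost surely, $\pi_k(\cdot\mid s)\to\pi_Q(\cdot\mid s)$ weakly at every state.*

*(c) Under the assumptions of (b), let $\mathcal N_v$ be wrapped Gaussian noise of variance $v>0$. Almost surely, $K(\pi_k*\mathcal N_v)\to K(\pi_Q*\mathcal N_v)$. This limit is $O(v^2)$ as $v\to0$.*

For any $G$, condition (8) holds with $\eta_k=c(k+1)^{-2/3}$ and $c$ small enough. Part (a) excludes entropy collapse. Part (c) gives near-optimality in the true objective once a little noise is added to the final actions. No noise is added to actions during training.

**Corollary 1.** *Run soft policy iteration with exact policy evaluation. In iteration $i$, run Algorithm 1 under the assumptions of Theorem 2(b), at any ratio. Stop when the smoothed policy is within KL divergence $\delta_i>0$ of the Boltzmann policy at every state, and use it as the next iterate. For sufficiently small smoothing variances, every inner loop stops almost surely. If $\delta_i\to0$, the MaxEnt return converges to its global maximum.*

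### 4.3 Rates and Finitely Many Actions

For frozen features, $|\mathbb E_\pi\mathcal L\phi|$ is the kernel Stein discrepancy associated with $\mathcal L$ and the kernel $\langle\phi,\phi\rangle$.

**Theorem 3.** *Freeze the features and fix any $G>0$. Run Algorithm 1 for $n$ steps with $\alpha=\sqrt{G/(2M^2n)}$ and $\eta=\alpha/G$. The mixture $\bar\pi_n=\frac1n\sum_{k<n}\pi_k$ satisfies*
$$\mathbb E\big|\mathbb E_{\bar\pi_n}\mathcal L\phi\big|\le10M\big(1+M\sqrt G\big)\sqrt{\frac{K_0+1}{n}}.$$

The bound does not deteriorate as $G\to0$, so the energy may learn much more slowly than the actor.

Algorithm 1 draws fresh actions from a policy that has a density. We now remove both features. Consider one state and an actor that consists of $N$ actions. The energy is trained on those same actions:
$$w_{k+1}=w_k+\frac\alpha N\sum_{i=1}^N(\mathcal L\phi-\nabla\phi\nabla h_k)(a_k^i),\qquad a_{k+1}^i=a_k^i+\eta\nabla h_{k+1}(a_k^i). \tag{9}$$
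This recursion is deterministic after initialization. Its training distribution is atomic and has no score to track. Let $\hat\pi_n$ be the uniform distribution on the $nN$ actions $a_k^i$ with $k<n$.

**Theorem 4 (No finite-particle floor).** *Freeze the features, with $m<\infty$. Enlarge $M$ so that $\mathbb E\|\xi\|_*\le M$ for $\xi\sim\mathcal N(0,I_m)$. Fix any $G>0$ and $N,n\ge1$, and set $\alpha=\sqrt{G/(32M^2n)}$ and $\eta=\alpha/G$. Draw the initial actions independently from $\pi_0\le e^{K_\infty}\pi_Q$, where $K_\infty\ge1$. Independently draw $w_0\sim\mathcal N(0,(G/N)I_m)$. For $\delta\in(0,1)$, put*
$$\varepsilon^2=\frac{K_\infty}{n}+\frac MN\sqrt{\frac G{8n}}+\frac{\log(8n/\delta)}{nN}.$$

*(a) For each fixed $u=\langle c,\phi\rangle$, with probability at least $1-\delta$,*
$$\big|\mathbb E_{\hat\pi_n}\mathcal Lu\big|\le24\,|c|\,M\big(1+M\sqrt G\big)\,\varepsilon.$$

*(b) Fix $\beta>0$. Take as features $(1+|j|)^{-d-3}\cos\langle j,a\rangle$ and $(1+|j|)^{-d-3}\sin\langle j,a\rangle$, for $j\in\mathbb Z^d$ with $0<|j|\le n^\beta$. Then $M$ can be chosen independently of $n$. For each smooth $g$, with probability at least $1-\delta$,*
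$$\big|\mathbb E_{\hat\pi_n}g-\mathbb E_{\pi_Q}g\big|\le C\big(1+\sqrt G\big)\varepsilon,$$
*where $C$ depends only on $d$, $U_Q$, $g$ and $\beta$.*

A single action therefore samples the Boltzmann policy in time average. The bound is $O(n^{-1/4})$ at a fixed ratio. It improves to $O(\sqrt{\log n/n})$ when $G\le1/n$, at a total cost of $n$ critic gradients.

## 5 Which Components Are Needed

**Actor parametrization.** Stability can fail for a parametric actor, even one that contains the optimal policy.

**Proposition 5.** *There are a smooth critic on $\mathbb T^2$, an actor $f_\theta(z)=z+\mathsf R\theta$ whose policy at $\theta=0$ is $\pi_Q$, and two frozen features with the following properties. The energy model represents the actor's negative log-density to first order in $\theta$, up to a constant. Under gradient ascent in $\theta$ coupled with (4), the equilibrium $(\theta,w)=(0,0)$ is linearly unstable for all sufficiently small $G$. It is linearly stable for all sufficiently large $G$.*

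With the same energy model and a function-space actor, (5) gives stability at every $G$. In this example, the need for fast energy updates comes from the actor's parametrization. We do not claim that this is the mechanism behind SNARL's observed collapse.

**Hidden-layer exploration.** With finitely many frozen features, every policy satisfying $\mathbb E_\pi\mathcal L\phi=0$ is an equilibrium of (3)–(4) at $w=0$. These are finitely many linear constraints, so they do not determine $\pi_Q$.

**Residual form.** If frozen features span $U_Q$, a directly parametrized energy differs from ours only by a shift of $w$, and Theorem 1(a) applies to it. The residual form keeps $U_Q$ available as a competitor while the features change.

## 6 Conclusion

For a function-space actor, a residual energy model can drive MaxEnt policy improvement without estimating the policy's log-density. Its output weights accumulate the policy's Stein discrepancies, and the true objective bounds that accumulation.

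Three limitations remain. We bound the unsmoothed KL divergence but do not prove that it tends to zero. Turning a Stein bound into an expectation bound costs the norm of $u_g$, which can be exponentially large for a multimodal critic. Finally, our statements about the full RL return assume exact soft policy evaluation, which still requires entropy values.

## Reproducibility Statement

The paper contains no experiments. Appendix A proves every stated result. The standard probabilistic tools used are recalled where they are applied.

## References

Anonymous. SNARL: Self-normalizing anchored maximum-entropy reinforcement learning. Under review at ICLR 2027, 2026.

S. Banerjee, K. Balasubramanian, and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

M. Benaïm and C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. *Probability Theory and Related Fields*, 2017.

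N. Boffi and E. Vanden-Eijnden. Probability flow solution of the Fokker–Planck equation. *Machine Learning: Science and Technology*, 2023.

Z. Cheng, S. Zhang, L. Yu, and C. Zhang. Particle-based variational inference with generalized Wasserstein gradient flow. *NeurIPS*, 2023.

L. di Langosco, V. Fortuin, and H. Strathmann. Neural variational gradient descent. arXiv preprint, 2021.

H. Dong, X. Wang, Y. Lin, and T. Zhang. Particle-based variational inference with preconditioned functional gradient flow. *ICLR*, 2023.

F. Guth, Z. Kadkhodaie, and E. Simoncelli. Learning normalized image densities via dual score matching. *NeurIPS*, 2025.

T. Haarnoja, A. Zhou, P. Abbeel, and S. Levine. Soft actor-critic. *ICML*, 2018.

W. Hoover. Canonical dynamics: Equilibrium phase-space distributions. *Physical Review A*, 1985.

J. Hu, L. Chen, G. Kim, J. Choi, B. Han, and D. Y. Eun. Score-repellent Monte Carlo. arXiv:2604.22948, 2026.

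A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

V. Ilin et al. Score-based deterministic density sampling. arXiv preprint, 2025.

D. Kusnezov, A. Bulgac, and W. Bauer. Canonical ensembles from chaos. *Annals of Physics*, 1990.

J. H. Lim, A. Courville, C. Pal, and C.-W. Huang. AR-DAE: Towards unbiased neural entropy gradient estimation. *ICML*, 2020.

Q. Liu and D. Wang. Stein variational gradient descent. *NeurIPS*, 2016.

P. Parks. Liapunov redesign of model reference adaptive control systems. *IEEE Transactions on Automatic Control*, 1966.

Y. Wang and W. Li. Accelerated information gradient flow. *Journal of Scientific Computing*, 2022.

M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

T. Yin et al. Improved distribution matching distillation for fast image synthesis. *NeurIPS*, 2024.

Z. Zhu, R. Gao, and S. Li. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078, 2026.

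## A Derivation

### A.1 Proofs of Lemma 1 and Theorem 1

The flow of $\nabla h_t$ consists of diffeomorphisms. By change of variables, $\log\pi_t$ has derivative $-\Delta h_t$ along its trajectories. At each state, the entropy thus has derivative $\mathbb E\Delta h_t$. The mean of a fixed smooth function $F$ has derivative $\mathbb E\langle\nabla F,\nabla h_t\rangle$. Taking $F=U_Q$ gives
$$\frac d{dt}K(\pi_t)=-\mathbb E_{\pi_t}\mathcal Lh_t. \tag{10}$$
Together with (2), this proves Lemma 1.

Taking the inner product of (4) with $w_t/G$ gives
$$\frac d{dt}\frac{|w_t|^2}{2G}=\mathbb E_{\pi_t}\big[\mathcal Lh_t-|\nabla h_t|^2\big]. \tag{11}$$
No derivative of $\vartheta_t$ occurs in either identity. Their sum proves Theorem 1(a).

For (b), write $V^\pi=(I-\gamma P_\pi)^{-1}(r_\pi+\tau\mathcal H_\pi)$, where $r_\pi$ and $P_\pi$ are action averages and $\mathcal H_\pi$ is the vector of entropies. Differentiating gives
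$$\dot J=\sum_sd_\pi(s)\big[\dot r_\pi+\gamma\dot P_\pi V^\pi+\tau\dot{\mathcal H}_\pi\big](s)=\sum_sd_\pi(s)\,\mathbb E_{a\sim\pi(\cdot\mid s)}\big[\langle\nabla Q^\pi,\nabla h\rangle+\tau\Delta h\big].$$
The last integrand is $\tau\mathcal Lh$ for the critic $Q^\pi$. Identity (11) holds with this critic and these state weights. Substituting it and integrating proves (b). □

### A.2 Proof of Theorem 2

**Lemma A.1 (One actor step).** *If $\eta\|w\|_*\le\frac12$, then $\Phi=\mathrm{id}+\eta\nabla h$ is a diffeomorphism of $\mathbb T^d$ at each state, and*
$$U_Q\circ\Phi-U_Q-\log\det\nabla\Phi\le-\eta\mathcal Lh+\eta^2\|w\|_*^2. \tag{12}$$

*Proof.* The lift of $\Phi$ to $\mathbb R^d$ is the identity plus a periodic $\frac12$-Lipschitz map. It is therefore a diffeomorphism that commutes with lattice translations. Taylor's theorem gives
$$U_Q\circ\Phi-U_Q\le\eta\langle\nabla U_Q,\nabla h\rangle+\lambda\eta^2|\nabla h|^2.$$
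Now apply $-\log(1+x)\le-x+x^2$, valid for $|x|\le\frac12$, to the eigenvalues of $\eta\nabla^2h$. □

The $\pi$-expectation of the left side of (12) equals $K(\Phi_\#\pi)-K(\pi)$.

*Step 1: every actor step is invertible.* The weight update is
$$w_{k+1}=(I-\alpha_k\nabla\phi\nabla\phi^\top)w_k+\alpha_k\mathcal L\phi.$$
The matrix has norm at most one, so $|w_k|\le M\sum_{i<k}\alpha_i$. Since the steps are nonincreasing,
$$\eta_k\|w_k\|_*\le M^2\sum_{i<k}\alpha_i\eta_i\le\tfrac12.$$

*Step 2: the discrete balance.* Put
$$D_k=\mathbb E_{\pi_k}|\nabla h_k|^2,\qquad Y_k=K(\pi_k)+\frac{|w_k|^2}{2G}+\frac12,\qquad\bar g_k=\mathbb E[g_k\mid\mathcal F_k].$$
Then
$$\langle w_k,\bar g_k\rangle=\mathbb E_{\pi_k}\mathcal Lh_k-D_k,\qquad\mathbb E\big[|g_k|^2\mid\mathcal F_k\big]\le2M^2(1+D_k). \tag{13}$$
The weight term of $Y_k$ changes by $\eta_k\langle w_k,g_k\rangle+\frac12\alpha_k\eta_k|g_k|^2$. When we add (12), the terms in $\mathcal Lh_k$ cancel:
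$$\begin{aligned}\mathbb E[Y_{k+1}\mid\mathcal F_k]&\le Y_k-\eta_kD_k+\eta_k^2M^2|w_k|^2+\alpha_k\eta_kM^2(1+D_k)\\&\le(1+2\alpha_k\eta_kM^2)Y_k-\tfrac12\eta_kD_k.\end{aligned}$$
Let $\Pi_k=\prod_{i<k}(1+2\alpha_i\eta_iM^2)\le e^{2\kappa}$. Then $Y_k/\Pi_k+\sum_{i<k}\eta_iD_i/(2\Pi_{i+1})$ is a nonnegative supermartingale. Consequently,
$$\mathbb EY_n+\frac12\sum_{k<n}\eta_k\mathbb ED_k\le e^{2\kappa}\big(K_0+\tfrac12\big), \tag{14}$$
and almost surely $\sup_kY_k<\infty$ and $\sum_k\eta_kD_k<\infty$. This proves (a).

By (8), (13) and (14), $\sum_k\alpha_k^2\mathbb E|g_k|^2<\infty$. The martingale $\sum_k\alpha_k(g_k-\bar g_k)$ therefore converges almost surely.

*Step 3: a recurring discrepancy would make the weights unbounded.* Write $b(\pi,\vartheta)=\mathbb E_\pi\mathcal L\phi_\vartheta$. Fix $\vartheta^\star\in\Theta$, $\delta>0$ and an integer $L\ge1$. Choose a neighborhood $O$ of $\vartheta^\star$ on which $\sup_{s,a}|\mathcal L\phi_\vartheta-\mathcal L\phi_{\vartheta^\star}|\le\delta/2$. Let $E_j$ be the event in (E), and put
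$$B_j=\big\{|b(\pi_{k_j},\vartheta^\star)|\ge\delta\big\}.$$

By Cauchy–Schwarz and Step 2, almost surely
$$e_j:=\sum_{k_j\le k<k_{j+L+1}}\eta_k\sqrt{D_k}\longrightarrow0.$$
Actions travel a mean distance of at most $e_j$ during this window. Since $\mathcal L\phi_{\vartheta^\star}$ is Lipschitz, throughout the window
$$b(\pi_k,\vartheta^\star)=b(\pi_{k_j},\vartheta^\star)+O(e_j). \tag{15}$$

We also have $|\bar g_k-b(\pi_k,\vartheta_k)|\le M\sqrt{D_k}$. Sum the weight updates over $k_{j+1}\le k<k_{j+L+1}$. The steps $\eta_k$ add up to $L+o(1)$, and the martingale contributes $o(1)$. On $B_j\cap E_j$ we obtain
$$|w_{k_{j+L+1}}-w_{k_{j+1}}|\ge GL\delta/2-o(1).$$
Hence, if $B_j\cap E_j$ occurs infinitely often, then $\sup_k|w_k|\ge GL\delta/4$.

Lévy's conditional Borel–Cantelli lemma says that adapted events occur infinitely often, almost surely, when their conditional probabilities have infinite sum. Here $B_j\cap E_j\in\mathcal F_{k_{j+L+1}}$, and $\Pr(B_j\cap E_j\mid\mathcal F_{k_j})\ge p\mathbf 1_{B_j}$ for large $j$. Apply the lemma along each residue class of $j$ modulo $L+1$. It yields
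$$\Pr(B_j\text{ infinitely often})\le\Pr\Big(\sup_k|w_k|\ge GL\delta/4\Big).$$
The left side does not depend on $L$, and the right side tends to zero as $L\to\infty$. Together with (15), this shows that $b(\pi_k,\vartheta^\star)\to0$ almost surely.

*Step 4: identifying the limit.* Apply Step 3 to a countable dense subset of $\Theta$. By continuity, every weak limit point $\pi$ satisfies $b(\pi,\vartheta)=0$ for all $\vartheta$. By (U), $\mathbb E_\pi\mathcal Lu=0$ for all $u\in C^2$. Equation (1) gives $\pi=\pi_Q$. The set of policies is weakly compact, so (b) follows.

*Step 5: smoothing.* The wrapped Gaussian kernel is smooth and positive. Weak convergence therefore gives uniform convergence of $\pi_k*\mathcal N_v$ to $\pi_Q*\mathcal N_v$, and hence convergence of $K$. Since $\pi_Q$ is smooth and positive, $\|\pi_Q*\mathcal N_v-\pi_Q\|_\infty=O(v)$. Bounding KL divergence by $\chi^2$ divergence proves (c). □

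### A.3 Verification of the assumptions and proof of Corollary 1

**Rule (6) satisfies (E).** Suppose $|\chi_k|\le\bar\chi$, and take $j$ large enough that all remaining steps are at most $\frac12$. Condition on $\mathcal F_{k_j}$. Let $\widetilde{\Pr}$ be the law obtained by shifting the Gaussians in the window so that they cancel the drift.

Under $\widetilde{\Pr}$, the hidden weights are samples of a Brownian motion on the torus. From any starting point, this motion stays in $O$ throughout the time interval $[\frac12,L+1]$ with probability at least some $p_0>0$. Thus $\widetilde{\Pr}(E_j)\ge p_0$.

The likelihood ratio $d\widetilde{\Pr}/d\Pr$ has second moment at most $\exp((L+2)\bar\chi^2/\zeta^2)$. Cauchy–Schwarz gives (E) with $p=p_0^2\exp(-(L+2)\bar\chi^2/\zeta^2)$.

**Model (7) satisfies (U).** Differentiate repeatedly with respect to $\sin\vartheta$ at zero. The difference quotients converge in $C^2$, so the closed span contains every polynomial in $(\mathbf 1_s,\cos a,\sin a)$. These polynomials are dense in $C^2$.

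*Proof of Corollary 1.* Termination follows from Theorem 2(c), because $\mu$ has full support. Let $V_i$ be the soft value of iterate $i$. Let $\mathcal T$ be the optimal soft Bellman operator and $\mathcal T'$ the evaluation operator of iterate $i+1$. The stopping rule gives
$$\mathcal T'V_i\ge\mathcal TV_i-\tau\delta_i\ge V_i-\tau\delta_i.$$
Iterating the monotone operator $\mathcal T'$ yields $V_{i+1}\ge\mathcal TV_i-\tau\delta_i/(1-\gamma)$. Therefore
$$\|V^\star-V_{i+1}\|_\infty\le\gamma\|V^\star-V_i\|_\infty+\frac{\tau\delta_i}{1-\gamma},$$
and $V_i\to V^\star$. □

### A.4 Proof of Theorem 3

Put $B=e(K_0+\frac12)\ge1$. The discrepancy is always at most $M$, so the claim is immediate if $\alpha M^2>\frac12$ or $B>n$. Otherwise, (14) holds with $\kappa=\frac12$. It gives
$$\mathbb E|w_n|^2\le2GB,\qquad\eta\sum_{k<n}\mathbb ED_k\le2B.$$
We also have $1/(\eta n)=2\alpha M^2=M\sqrt{2G/n}\le1$.

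By Taylor's theorem, $\mathbb E_{\pi_k}[\nabla\phi\nabla h_k]$ differs from $(\mathbb E_{\pi_{k+1}}\phi-\mathbb E_{\pi_k}\phi)/\eta$ by at most $\eta MD_k/2$ in norm. Summing the weight updates therefore gives
$$\big|\mathbb E_{\bar\pi_n}\mathcal L\phi\big|\le\frac{|w_n|}{\alpha n}+\frac1n\Big|\sum_{k<n}(g_k-\bar g_k)\Big|+\frac{2M}{\eta n}+\frac{\eta M}{2n}\sum_{k<n}D_k.$$
Use (13) and orthogonality of martingale increments for the second term. The four expectations are at most
$$2M\sqrt{B/n},\qquad M\sqrt{6B/n},\qquad2M^2\sqrt{2G/n},\qquad MB/n.$$
Their sum is at most $6M(1+M\sqrt G)\sqrt{B/n}$, and $6\sqrt e<10$. □

### A.5 Proof of Theorem 4

By scaling, take $|c|=1$. Note that $|\mathcal Lu|\le M$ and $\varepsilon\ge n^{-1/2}$. The claim in (a) is therefore immediate unless $\varepsilon\le\frac12$ and $\alpha M^2\le\frac12$, so assume both. Put
$$\sigma^2=\frac GN,\qquad\Lambda=nN\varepsilon^2=NK_\infty+2n\alpha M^2+\log\frac{8n}\delta,\qquad R=\sigma M\sqrt{8\Lambda}.$$
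The choice of steps gives $2\eta R=\varepsilon$. Since $\Lambda\ge N$, we also have $\alpha M^2\le R/2$.

Write $Z=(a^1,\dots,a^N,w)$ and define the reference measure
$$\nu=\pi_Q^{\otimes N}\otimes\mathcal N(0,\sigma^2I_m)\propto e^{-H},\qquad H(Z)=\sum_iU_Q(a^i)+\frac{|w|^2}{2\sigma^2}.$$
For an injective $C^1$ map $\Psi$ with nonsingular derivative, define its *cost* by
$$\Gamma(Z)=H(\Psi Z)-H(Z)-\log|\det\nabla\Psi(Z)|.$$
If a measure has $\nu$-density $q$, its image has $\nu$-density $q(Z)e^{\Gamma(Z)}$ at $\Psi Z$. Costs add under composition.

*Step 1: the cost of one iteration.* Let $\hat{\mathbb E}_k$ average over the actions at step $k$, and put
$$b_k=\hat{\mathbb E}_k\mathcal L\phi,\qquad A_k=\hat{\mathbb E}_k\nabla\phi\nabla\phi^\top,\qquad x_k=w_{k+1}-w_k,\qquad D_k=\langle w_{k+1},A_kw_{k+1}\rangle.$$
Then $\operatorname{tr}A_k\le M^2$, and the weight update reads
$$x_k=\alpha\,(b_k-A_kw_{k+1}+A_kx_k). \tag{16}$$
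Using $2\langle A_kx_k,w_{k+1}\rangle\le D_k+M^2|x_k|^2$, we get
$$|w_{k+1}|^2-|w_k|^2=2\langle x_k,w_{k+1}\rangle-|x_k|^2\le2\alpha\langle b_k,w_{k+1}\rangle-\alpha D_k-\tfrac12|x_k|^2.$$
The energy step is invertible, and its Jacobian determinant is $\det(I-\alpha A_k)\ge e^{-2\alpha M^2}$. Its cost is thus at most
$$N\eta\langle b_k,w_{k+1}\rangle+2\alpha M^2-S_k,\qquad S_k:=\frac{N\eta}2D_k+\frac N{4G}|x_k|^2.$$

Suppose $\|w_k\|_*\le R$. Then $\|x_k\|_*\le\alpha M^2(1+R)\le R$, so $\eta\|w_{k+1}\|_*\le\varepsilon\le\frac12$. By Lemma A.1, the actor step is injective and costs at most $-N\eta\langle b_k,w_{k+1}\rangle+N\varepsilon^2$.

The first-order terms cancel. On $\{\|w_k\|_*\le R\}$, the whole iteration is injective and has cost at most
$$2\alpha M^2+\Lambda/n-S_k.$$

*Step 2: comparison with the reference measure.* Let $\Omega_k=\{\|w_j\|_*\le R\text{ for all }j<k\}$. The initial $\nu$-density is at most $e^{NK_\infty}$. By Step 1, for $k\le n$, the measure $\Pr(\Omega_k,\ Z_k\in\cdot\,)$ has a $\nu$-density $q_k$ such that
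$$q_k(Z_k)\le\frac\delta{8n}\exp\Big(2\Lambda-\sum_{j<k}S_j\Big)\quad\text{on }\Omega_k. \tag{17}$$

The map $\xi\mapsto\|\xi\|_*$ is $M$-Lipschitz and has Gaussian mean at most $M$. Gaussian concentration gives
$$\nu(\|w\|_*>R)\le\exp\big(-\tfrac12(\sqrt{8\Lambda}-1)^2\big)\le e^{1/2-2\Lambda}.$$
By (17) and a union bound over the first exit time, $\Pr(\Omega_n^c)\le\delta/4$.

Similarly, $\nu(|\langle c,w\rangle|>2\sigma\sqrt\Lambda)\le2e^{-2\Lambda}$. For each $k\in\{0,n\}$, the event $\Omega_k\cap\{|\langle c,w_k\rangle|>2\sigma\sqrt\Lambda\}$ therefore has probability at most $\delta/4$.

Finally, on $\Omega_n\cap\{\sum_{k<n}S_k>2\Lambda\}$, inequality (17) gives $q_n(Z_n)<\delta/(8n)$. This event has probability at most
$$\int q_n\mathbf 1\{q_n<\delta/(8n)\}\,d\nu\le\delta/8.$$

With probability at least $1-\delta$, we therefore have
$$|\langle c,w_n-w_0\rangle|\le4\sigma\sqrt\Lambda,\qquad\frac\eta n\sum_{k<n}D_k\le4\varepsilon^2,\qquad\frac1n\sum_{k<n}|x_k|^2\le8G\varepsilon^2. \tag{18}$$

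*Step 3: telescoping.* By (16),
$$\hat{\mathbb E}_k\mathcal Lu=\frac{\langle c,x_k\rangle}\alpha+\hat{\mathbb E}_k\langle\nabla u,\nabla h_{k+1}\rangle-\langle c,A_kx_k\rangle.$$
The middle term differs from $(\hat{\mathbb E}_{k+1}u-\hat{\mathbb E}_ku)/\eta$ by at most $\eta MD_k/2$. Averaging over $k$ and using (18) gives
$$\big|\mathbb E_{\hat\pi_n}\mathcal Lu\big|\le\frac{4\sigma\sqrt\Lambda}{\alpha n}+\frac{2M}{\eta n}+2M\varepsilon^2+M^2\sqrt{8G}\,\varepsilon.$$
The first term equals $4\sqrt{32}\,M\varepsilon$. The second is at most $2M^2\sqrt{32G}\,\varepsilon$, and the third is at most $M\varepsilon$. This proves (a).

*Step 4: smooth observables.* The features in (b) have $C^2$ norms $O((1+|j|)^{-d-1})$, which are summable over $\mathbb Z^d$. Every quantity in the definition of $M$, including $\mathbb E\|\xi\|_*$, is therefore bounded independently of $n$.

Let $u$ be the Fourier truncation of $u_g$ to $0<|j|\le n^\beta$. The Fourier coefficients of $u_g$ decay faster than any power. Hence $u=\langle c,\phi\rangle$ with $|c|$ bounded independently of $n$, and $\|\mathcal L(u_g-u)\|_\infty=O(n^{-1/2})$. Part (a) and (1) now prove (b). □

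### A.6 Proof of Proposition 5

Take one state and $U_Q(a)=\cos a_1+\cos2a_2$. Under $\pi_Q$, the angles $a_1$ and $2a_2$ have the same law. Thus, for some $c_1,c_2>0$,
$$\mathsf F=\mathbb E_{\pi_Q}\nabla^2U_Q=c_1\operatorname{diag}(1,4),\qquad\mathsf S=\mathbb E_{\pi_Q}(\nabla^2U_Q)^2=c_2\operatorname{diag}(1,16).$$

Let $\mathsf R$ and $\mathsf P$ be symmetric positive definite matrices. Take $z\sim\pi_Q$ and $\phi=\mathsf P\nabla U_Q$, and put $y=\mathsf R\theta$ and $x=\mathsf Pw$. Up to a constant, the actor's negative log-density is
$$U_Q(a-y)=U_Q(a)-\langle y,\nabla U_Q(a)\rangle+O(|y|^2).$$
The energy model represents it to first order with $x=-y$.

The actor follows $\dot\theta=\nabla_\theta\mathbb E\,h(z+\mathsf R\theta)$. Integration by parts gives $\mathbb E_\pi\mathcal L\phi=-\mathbb E_\pi[\nabla\phi\,\nabla\log(\pi/\pi_Q)]$. The linearized dynamics are therefore
$$\dot y=\mathsf R^2\mathsf Fx,\qquad\dot x=-G\,\mathsf P^2\mathsf S(x+y).$$
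Their eigenvalues $\omega$ solve
$$\det\big(\omega^2I+\omega G\,\mathsf P^2\mathsf S+G\,\mathsf P^2\mathsf S\mathsf R^2\mathsf F\big)=0. \tag{19}$$

Choose
$$\mathsf R^2=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\text{so that}\qquad\mathsf X:=\mathsf S\mathsf R^2\mathsf F=c_1c_2\begin{pmatrix}2&4\\16&128\end{pmatrix}.$$
The symmetric part of $\mathsf X$ is positive definite. Let $\mathsf P^2$ be its inverse. Then $\mathsf P^2\mathsf X$ has the nonreal eigenvalues $1\pm6i/\sqrt{156}$.

As $G\to0$, the four values of $\omega/\sqrt G$ in (19) converge to the square roots of $-(1\pm6i/\sqrt{156})$. Two of these have positive real part, so the equilibrium is unstable for small $G$.

As $G\to\infty$, two roots converge to the eigenvalues of $-\mathsf R^2\mathsf F$. The other two, divided by $G$, converge to those of $-\mathsf P^2\mathsf S$. A product of two positive definite matrices has positive spectrum, so the equilibrium is stable for large $G$. □
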